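# Linearity Is Not Enough: Bandits over Probability Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

When the actions of a bandit are probability measures on $[0,1]^d$ and the feedback is the noisy integral of an unknown cost, the objective is linear but need not be an inner product. Croissant studied the optimal transport case and asked whether linearity, helped by entropic regularisation, suffices for efficient learning in general. We show that it does not, even for Lipschitz costs. For $s$-Hölder costs with $s<d/4$, we construct a compact convex set of measures on which every algorithm has regret at least $T^{1-C/\log\log T}$. Entropic regularisation converges on this set at the same rate as in optimal transport. We also show that, for Lipschitz costs and $1/d\le\varepsilon\le1/200$, the worst-case time needed to reach average regret $\varepsilon$ is $\exp(\varepsilon^{-\Theta(d)})$. This doubly exponential complexity is attained by an algorithm which ignores linearity. It drops to $\exp(\mathcal O(d\log d))$ when the costs are restricted to the unit ball of a Hilbert space.

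## 1 Introduction

In a stochastic bandit, an agent repeatedly picks an action from a known set $\mathbb A$ and observes a noisy value of an unknown objective. Its regret is the total excess cost of its actions over the best one. When $\mathbb A$ is large, low regret requires a structure through which one observation informs the agent about other actions.

Two such structures are well understood. If the objective is Lipschitz on $[0,1]^d$, the regret is of order $T^{(d+1)/(d+2)}$, up to logarithms (Kleinberg et al., 2019). If it is an inner product in a Hilbert space, least squares and optimism bound the regret by a log-determinant (Abbasi-Yadkori, 2012).

Croissant (2026) drew attention to a third family, the integral functionals
$$\pi\in\mathbb A\mapsto\langle c|\pi\rangle:=\int c\,\mathrm d\pi ,$$
in which $\mathbb A$ is a set of probability measures and the function $c$ is unknown. He treated the Kantorovich problem, where $\mathbb A$ is the set $\Pi(\mu,\nu)$ of couplings of two marginals, by combining optimism with an entropic barrier. He left open whether linearity is sufficient beyond this example, and whether entropic regularisation is a general tool for bandits over measures. The basic case of both questions is the following.

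> *Can the integral of an unknown Lipschitz function be minimised efficiently over every known convex set of probability measures?*

There are reasons to expect so. At accuracy $\varepsilon$, a Lipschitz function has about $\varepsilon^{-d}$ parameters, and the feedback is linear in them. Polynomial rates hold for Dirac masses, for transport plans, and for every action set when the cost lies in a suitable reproducing kernel Hilbert space. To our knowledge, all previous lower bounds for Hölder costs were also polynomial. Nevertheless, the answer is negative.

### 1.1 Contributions

**1)** In fixed dimension, no polynomial rate is possible. For $s$-Hölder costs with $s<d/4$, a single compact convex action set forces regret $T^{1-C/\log\log T}$ at all large horizons (Theorem 4.1). This covers Lipschitz costs in dimension $5$ and above. The entropic approximation error on this set is $\mathcal O(\varepsilon\log(1/\varepsilon))$, so this regularity property does not by itself give a polynomial rate. The lower bound also holds for optimal transport with linear side constraints (Corollary 4.3).

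**2)** In high dimension, we determine the sample complexity for Lipschitz costs up to a constant in the top exponent. It is $\exp(\varepsilon^{-\Theta(d)})$ for $1/d\le\varepsilon\le1/200$ (Theorem 5.1). At this precision, a linear objective is as hard as an arbitrary Lipschitz objective on Wasserstein space.

**3)** Both results come from a method for building very large families of measures and smooth costs which are *exactly* biorthogonal. We start from an approximately biorthogonal family and cancel its error at infinitely many finer scales. Two algebraic identities keep these corrections small enough for the costs to remain smooth.

### 1.2 Organisation

Section 2 defines the problem and gives reference upper bounds. Section 3 reduces lower bounds to a question about the identity matrix. Sections 4 and 5 answer this question in fixed and in high dimension. Standard arguments are deferred to the appendices.

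## 2 Preliminaries

### 2.1 Bandits over probability measures

Let $\mathcal X=[0,1]^d$, with the sup norm and Lebesgue measure $\varrho$. We write $\mathscr H(\pi|\varrho)$ for relative entropy.

For $s>0$, write $s=s_0+\sigma$, with $s_0$ an integer and $\sigma\in(0,1]$. The Hölder ball $\mathcal C^s$ consists of the functions on $\mathcal X$ such that:

- all partial derivatives of order $0,\dots,s_0$ are bounded by $1$;
- every partial derivative $g$ of order $s_0$ satisfies $|g(x)-g(y)|\le\|x-y\|_\infty^\sigma$.

Thus $\mathcal C^1$ is the set of $1$-Lipschitz functions bounded by $1$.

An *action set* is a non-empty, weakly compact set $\mathbb A$ of probability measures on $\mathcal X$. The agent knows $\mathbb A$, the horizon $T$ and a class $\Theta$ containing the cost $c$. At time $t$, it picks $\pi_t\in\mathbb A$, possibly at random, and observes
$$C_t=\langle c|\pi_t\rangle+\xi_t ,$$
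where the $\xi_t$ are independent standard Gaussians. The minimax regret is
$$\mathscr R_T(\mathbb A,\Theta):=\inf_{\text{algorithms}}\ \sup_{c\in\Theta}\ \mathbb E\sum_{t=1}^T\Big(\langle c|\pi_t\rangle-\min_{\pi\in\mathbb A}\langle c|\pi\rangle\Big).$$

Averaged observations have been studied under kernel or Gaussian process assumptions, for example by Kirschner and Krause (2019) and Zhang et al. (2022). For general classes, Hanneke and Wang (2024) characterise learnability. Their parameter determines the sample complexity only up to an exponential, so it does not decide our question.

### 2.2 Reference upper bounds

The next two propositions follow from standard algorithms and serve as points of comparison. They are proved in Appendix A. In both, $C$ is a universal constant.

**Proposition 2.1.** *For $s\in(0,1]$, the bound*
$$\mathscr R_T(\mathbb A,\Theta)\le C\,T^{1-\frac{s}{2d+2s}}\log(eT)$$
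*holds in each of the following cases.*

*(a) $\Theta=\mathcal C^s$ and $\mathbb A=\Pi(\mu,\nu)$, for any marginals on $[0,1]^{d_1}$ and $[0,1]^{d_2}$ with $d_1+d_2=d$.*

*(b) $\mathbb A$ is arbitrary and $\Theta\subset\mathcal C^s$ is the unit ball of a Hilbert space of functions.*

*Moreover, for every $s>d/2$ there is $\beta>0$ such that $\sup_{\mathbb A}\mathscr R_T(\mathbb A,\mathcal C^s)=\mathcal O(T^{1-\beta})$.*

Without either structure, one can still treat the elements of a net of $\mathbb A$ as unrelated arms.

**Proposition 2.2.** *Let $s\in(0,1]$, $\varepsilon\in(0,1)$ and $n=\lceil(4/\varepsilon)^{1/s}\rceil^d$. For every action set, $\mathscr R_T(\mathbb A,\mathcal C^s)\le\varepsilon T$ as soon as $T\ge C\varepsilon^{-2}(9/\varepsilon)^n$.*

The regret is therefore always sub-linear, and the question is its rate.

## 3 Design of Hard Instances

We seek measures $\pi_a$ and costs $c_b$, indexed by a very large finite set $\mathcal M$, such that
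$$\langle c_b|\pi_a\rangle=-\Delta\, I(a,b),\qquad I(a,b):=\mathbf 1\{a=b\}. \tag{1}$$
Playing $\pi_a$ then only tests whether the cost is $c_a$.

The closest earlier constructions are the lower bounds for misspecified linear bandits of Du et al. (2020) and Lattimore et al. (2020). They approximate $I$ by a matrix of low rank and absorb the error into an arbitrary misspecification. Here the error must itself be produced by a smooth function. Giving each action its own correcting bump is too expensive, since $|\mathcal M|$ disjoint Hölder bumps have height about $|\mathcal M|^{-s/d}$.

Our construction has three ingredients.

**1)** We expand $I$ in a series whose terms grow geometrically in dimension and shrink geometrically in amplitude.

**2)** We realise each term at its own spatial scale.

**3)** We deduce a regret bound from (1).

### 3.1 Sketches and expansions

**Definition 3.1.** A kernel $F:\mathcal M^2\to\mathbb C$ has an *$(N,\eta)$-sketch* if
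$$F(a,b)=\sum_{z\in Z}u_a(z)v_b(z),$$
where $|Z|\le N$, each $u_a$ is a probability vector on $Z$, and $|v_b(z)|\le\eta$ for all $b,z$.

One may think of $z$ as a random message drawn by a sender who knows $a$. A receiver who knows $b$ outputs $v_b(z)$, an unbiased estimate of $F(a,b)$. Any randomness they share must be included in the message.

**Lemma 3.2.** *Let $F$ and $F'$ have an $(N,\eta)$-sketch and an $(N',\eta')$-sketch, with $\eta,\eta'>0$. Then:*

- *$F+F'$ has an $(N+N',\eta+\eta')$-sketch;*
- *the entrywise product $FF'$ has an $(NN',\eta\eta')$-sketch;*
- *for any $\phi:\mathcal M\to\mathcal M$, the kernel $F(\phi(a),\phi(b))$ has an $(N,\eta)$-sketch.*

*Proof.* For the sum, choose between the two sketches with probabilities proportional to $\eta$ and $\eta'$, and divide the output by the probability of the choice made. For the product, send two independent messages and multiply the outputs. For the last claim, use $u_{\phi(a)}$ and $v_{\phi(b)}$. ∎

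All products and powers of kernels below are entrywise.

**Definition 3.3.** For $\eta\in(0,1)$, the set $\mathcal M$ has an *$(N,\eta)$-expansion* if $I=\sum_{r\ge0}F_r$, where each $F_r$ has an $(N^{r+1},\eta^r)$-sketch.

### 3.2 From expansions to Hölder costs

The next lemma turns an expansion into a family satisfying (1), provided that $\eta$ is at most a small multiple of $N^{-s/d}$. The resulting gap $\Delta$ does not depend on $|\mathcal M|$.

**Lemma 3.4.** *There is $\kappa=\kappa(s,d)\in(0,1]$, with $\kappa(1,d)=1/8$, such that the following holds. Suppose that $\mathcal M$ has an $(N,\eta)$-expansion and that a positive integer $B$ satisfies*
$$B^d\ge N\qquad\text{and}\qquad\eta\Lambda\le1,\quad\text{where }\Lambda:=2(2B)^s. \tag{2}$$
*Let $Q\subset\mathcal X$ be a cube of side $\ell$. Then there are probability measures $\pi_a$ carried by the interior of $Q$, and costs $c_b\in\mathcal C^s$ vanishing outside this interior, which satisfy (1) with*
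$$\Delta=\kappa\ell^s/\Lambda .$$
*Moreover, $\mathscr H(\pi_a|\varrho)\le d\log(8B^2/\ell)$.*

*Proof.* **Bumps.** Fix $\varphi:\mathbb R^d\to\mathbb R$ which vanishes outside $(0,1)^d$, equals a constant $\kappa>0$ on $[1/4,3/4]^d$, and satisfies on $\mathbb R^d$ the bounds defining $\mathcal C^s$ with constant $1/2$. A small multiple of a smooth cut-off function will do. For $s=1$, take
$$\varphi(x)=\tfrac12\min\big\{\tfrac14,\ \operatorname{dist}(x,\mathbb R^d\setminus(0,1)^d)\big\},$$
which gives $\kappa=1/8$.

If $h\le1$ and $|\lambda|\le h^s$, then $\lambda\varphi((x-x_0)/h)$ satisfies the same bounds. Consider a finite sum of such terms, on cubes with disjoint interiors. Each point meets at most one of these interiors, and each pair of points meets at most two. The sum therefore satisfies the bounds of $\mathcal C^s$ on $\mathbb R^d$.

**Scales.** Along the diagonal of $Q$, place cubes of sides $\ell2^{-r-1}$, $r\ge0$, with disjoint interiors. Cut the $r$-th cube into $B^{(r+1)d}\ge N^{r+1}$ cells of side
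$$h_r=\ell(2B)^{-r-1}.$$
Let $(u^r,v^r)$ be the sketch of $F_r$, and assign a distinct cell to each of its messages $z$. Let $\varphi_{r,z}$ be $\varphi$ translated and dilated to that cell. Let $\varrho_{r,z}$ be the uniform law on the concentric cube of side $h_r/2$. Define
$$\pi_a=\sum_{r\ge0}2^{-r-1}\sum_z u^r_a(z)\,\varrho_{r,z},\qquad c_b=-\frac\Delta\kappa\sum_{r\ge0}2^{r+1}\sum_z\operatorname{Re}v^r_b(z)\,\varphi_{r,z}.$$

By (2), the coefficient of $\varphi_{r,z}$ has modulus at most
$$\frac\Delta\kappa2^{r+1}\eta^r\le\ell^s2^{r+1}\Lambda^{-r-1}=h_r^s .$$
Hence the partial sums of $c_b$ lie in $\mathcal C^s$. They converge uniformly together with their derivatives up to order $s_0$, since the tail from level $r$ is bounded by $h_r^\sigma$. Thus $c_b\in\mathcal C^s$.

The integral of $\varphi_{r,z}$ against $\varrho_{r',z'}$ is $\kappa$ if $(r,z)=(r',z')$, and zero otherwise. Therefore
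$$\langle c_b|\pi_a\rangle=-\Delta\operatorname{Re}\sum_{r\ge0}F_r(a,b)=-\Delta I(a,b).$$
Finally, by convexity of the entropy,
$$\mathscr H(\pi_a|\varrho)\le\sum_{r\ge0}2^{-r-1}d\log(2/h_r)=d\log(8B^2/\ell).\qquad∎$$

### 3.3 From biorthogonality to regret

Mixing the measures $\pi_a$ does not help the agent.

**Lemma 3.5.** *Let $\Delta\in(0,1]$ and $c_b\in\Theta$ for $b\in\mathcal M$. Suppose that the functions $w_b(\pi):=-\langle c_b|\pi\rangle/\Delta$ satisfy, on $\mathbb A$,*
$$w_b\ge0,\qquad\sum_bw_b\le1,\qquad\max_{\mathbb A}w_b=1 .$$
*Then $\mathscr R_T(\mathbb A,\Theta)\ge\Delta T/2$ for every $T\le|\mathcal M|/4$.*

*Proof.* This is the usual change of measure for multi-armed bandits; see Appendix B. ∎

## 4 Regret in Fixed Dimension

**Theorem 4.1.** *Let $0<s<d/4$. There are a convex action set $\mathbb A$ and constants $C,T_0$, depending only on $(s,d)$, such that*
$$\mathscr R_T(\mathbb A,\mathcal C^s)\ge T^{\,1-C/\log\log T}\qquad\text{for all }T\ge T_0. \tag{3}$$
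*Moreover, for every $c\in\mathcal C^s$ and $\varepsilon\in(0,1/2)$,*
$$\inf_{\pi\in\mathbb A}\big\{\langle c|\pi\rangle+\varepsilon\mathscr H(\pi|\varrho)\big\}-\min_{\pi\in\mathbb A}\langle c|\pi\rangle\le C\varepsilon\log(1/\varepsilon). \tag{4}$$

The rate in (4) is the one proved by Carlier et al. (2023) for optimal transport, on which Croissant's analysis relies. By (3), no choice of embedding, barrier or estimator can turn this property into a bound $\mathcal O(T^{1-\beta})$, for any $\beta>0$.

### 4.1 An expansion from induced matchings

We need expansions in which $\eta$ is a fixed negative power of $N$, while $|\mathcal M|$ exceeds every power of $N$. We obtain one by writing the error of an approximate identity as a small combination of other identity kernels, and iterating.

We use a known family of induced matchings in the hypercube; see Proposition 3.1 of Fox et al. (2017). The device of fixing all variables outside an induced matching also appears in the analysis of linearity tests by Håstad and Wigderson (2003).

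**Proposition 4.2.** *Let $\delta\le1/8$ be a power of $1/2$, let $k=2^n\ge1/\delta$, and let $p\ge k$ be prime. There is a set $\mathcal M$ of size $p^{\delta kn}$ with an $(N,\eta)$-expansion, where*
$$N=n\,p^{(1+\delta)k},\qquad\eta=n\,p^{-(1/4-\delta)k}.$$

*Proof.* Note that $k\ge8$, so $\eta\le n/p<1$.

**Step 1: the graph.** Let $V=\{0,1\}^n$. For $j\le n$, set
$$V_j=\Big\{\omega\in V:\ \sum_{i\ne j}\omega_i\text{ is even}\Big\}.$$
This set has $k/2$ elements. Flipping coordinate $j$ pairs them into a perfect matching $K_j$ of $V_j$, with $k/4$ edges. An edge of $K_i$ flips coordinate $i$, so
$$\text{for }i\ne j,\text{ every edge of }K_i\text{ has exactly one endpoint in }V_j. \tag{5}$$

**Step 2: an approximate identity.** Evaluate the polynomials of degree less than $\delta k$ at $k/4$ distinct points of $\mathbb F_p$. This gives a Reed–Solomon code $\mathcal W$ with $p^{\delta k}$ words, any two of which differ in at least $(1/4-\delta)k$ positions.

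Let $\mathcal M=\mathcal W^n$. For $a=(a_1,\dots,a_n)\in\mathcal M$, index the positions of $a_j$ by the edges of $K_j$. Define a quadratic form on $\mathbb F_p^V$ by
$$P_a(x)=\sum_{j=1}^n\ \sum_{e=\{\omega,\omega'\}\in K_j}a_j(e)\,x_\omega x_{\omega'} .$$
With $\chi(t)=\exp(2\pi\mathrm it/p)$ and $x$ uniform, let
$$G(a,b)=\mathbb E_x\,\chi\big(P_a(x)-P_b(x)\big).$$
Then $G(a,a)=1$. The message $(x,P_a(x))$ gives $G$ a $(p^{k+1},1)$-sketch, and $p^{k+1}\le N$.

**Step 3: sketching the error.** We claim that
$$E_j(a,b):=G(a,b)\,\mathbf 1\{a_j\ne b_j\}$$
has an $(N/n,\eta/n)$-sketch.

Write $x=(y,w)$, where $y$ collects the coordinates in $V_j$. By (5),
$$P_a(y,w)=q_{a_j}(y)+g_a(w)\cdot y,\qquad q_\theta(y):=\sum_{e=\{\omega,\omega'\}\in K_j}\theta(e)\,y_\omega y_{\omega'},$$
for some vector $g_a(w)\in\mathbb F_p^{V_j}$.

The sender draws $w$ uniformly and sends $(w,g_a(w),a_j)$. There are at most $p^{k/2}p^{k/2}p^{\delta k}=N/n$ messages. The receiver outputs
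$$v_b(w,g,\theta)=\mathbf 1\{\theta\ne b_j\}\ \mathbb E_y\,\chi\big(q_{\theta-b_j}(y)+(g-g_b(w))\cdot y\big).$$
The expected output is $E_j(a,b)$.

Since $K_j$ is a perfect matching of $V_j$, the expectation over $y$ factorises over its edges. The factor of an edge $e$ has the form
$$\mathbb E_{t,t'\in\mathbb F_p}\,\chi(\alpha tt'+\beta t+\beta't'),\qquad\alpha=\theta(e)-b_j(e).$$
Its modulus is at most $1$. If $\alpha\ne0$, averaging over $t'$ leaves only the term $t=-\beta'/\alpha$, so the modulus is $1/p$. When $\theta\ne b_j$, this happens for at least $(1/4-\delta)k$ edges. Hence $|v_b|\le\eta/n$, which proves the claim.

**Step 4: iteration.** Let $\phi_j(a)=(a_1,\dots,a_{j-1},0,\dots,0)$. Two distinct elements of $\mathcal M$ have a unique first index at which they differ. Therefore
$$G(a,b)=I(a,b)+\sum_{j=1}^nE_j(a,b)\,I\big(\phi_j(a),\phi_j(b)\big). \tag{6}$$
Define a linear operator on kernels by
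$$(\mathsf SF)(a,b)=-\sum_{j=1}^nE_j(a,b)\,F\big(\phi_j(a),\phi_j(b)\big).$$
Then (6) reads $I=G+\mathsf SI$. By Step 3, $\|\mathsf SF\|_\infty\le\eta\|F\|_\infty$, so
$$I=\sum_{r\ge0}\mathsf S^rG .$$
By Lemma 3.2, $\mathsf S$ turns an $(N',\eta')$-sketch into an $(NN',\eta\eta')$-sketch. Thus $\mathsf S^rG$ has an $(N^{r+1},\eta^r)$-sketch. ∎

### 4.2 Proof of Theorem 4.1

Constants $C$ depend only on $(s,d)$ and may change from line to line.

**The action set.** Since $s/d<1/4$, we can fix a power $\delta\le1/8$ of $1/2$ such that
$$(1+\delta)s/d<1/4-\delta. \tag{7}$$
For large $n$, apply Proposition 4.2 with $k=2^n$ and a prime $p\in[k,2k]$. Denote the result by $(\mathcal M_n,N_n,\eta_n)$, and set $B_n=\lceil N_n^{1/d}\rceil$. By (7),
$$2(2B_n)^s\eta_n\le2\cdot4^s\,n^{1+s/d}\,p^{-k(1/4-\delta-(1+\delta)s/d)}\longrightarrow0 .$$
So (2) holds for all $n\ge n_0$, for some $n_0$.

Let $L_n=n2^n$ and $\ell_n=2^{-L_n}$. The cubes $Q_n=[\ell_n,2\ell_n]^d$ have disjoint interiors. In each of them, Lemma 3.4 gives measures $\pi_{n,a}$, costs $c_{n,b}$ and a gap $\Delta_n$. Since $L_n\le k\log_2p\le2L_n$, we have
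$$|\mathcal M_n|\ge2^{\delta nL_n},\qquad\Delta_n\ge2^{-CL_n},\qquad\mathscr H(\pi_{n,a}|\varrho)\le CL_n. \tag{8}$$

As $n\to\infty$, the $\pi_{n,a}$ converge to the Dirac mass at the origin. Together with this mass, they form a countable compact set. Let $\mathbb A$ be the set of all mixtures of its elements. It is convex. It is also compact, being a continuous image of the set of probability measures on a compact space.

**Regret.** The cost $c_{n,b}$ vanishes at the origin and on every other cube. Hence $-\langle c_{n,b}|\pi\rangle/\Delta_n$ is the weight of $\pi_{n,b}$ in the mixture $\pi$, and Lemma 3.5 applies for each $n$.

Given a large $T$, let $n>n_0$ be the least index with $\delta nL_n\ge\log_2(4T)$. This forces $n\ge(\log\log T)/C$. By minimality, and since $nL_n\le8(n-1)L_{n-1}$,
$$L_n\le\frac{8\log_2(4T)}{\delta n}\le\frac{C\log T}{\log\log T}.$$
By (8), we have $T\le|\mathcal M_n|/4$ and $\Delta_n\ge T^{-C/\log\log T}$. Lemma 3.5 gives (3).

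**Entropic approximation.** Let $n\ge n_0$ be the least index with $\ell_n^{\min(s,1)}\le\varepsilon$. Then $L_n\le C\log(1/\varepsilon)$.

Take an optimal mixture. Transfer the weights of the Dirac mass and of all the $\pi_{n',a}$ with $n'>n$ to a single $\pi_{n,a}$. All these measures live in $[0,2\ell_n]^d$, on which $c$ oscillates by at most $2d\varepsilon$. The cost therefore increases by at most $2d\varepsilon$. By (8) and convexity, the new mixture has entropy at most $CL_n$. This proves (4). ∎

### 4.3 Optimal transport with side constraints

Hölder costs can always be learned at a polynomial rate over all of $\Pi(\mu,\nu)$, by Proposition 2.1(a). Known linear constraints on the plans can destroy this rate.

**Corollary 4.3.** *Let $0<s<d/4$. There is a compact convex set $\tilde{\mathbb A}\subset\Pi(\varrho,\varrho)$ for which (3) holds, with $s$-Hölder costs on $[0,1]^d\times[0,1]^d$.*

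*Proof.* For $\pi\in\mathbb A$, let $\tilde\pi$ be the law of $(X,\,X+Z\bmod1)$, where $X\sim\varrho$ and $Z\sim\pi$ are independent. The map $\pi\mapsto\tilde\pi$ is affine, weakly continuous, and takes values in $\Pi(\varrho,\varrho)$. Let $\tilde{\mathbb A}$ be its image.

Extend each $c_{n,b}$ periodically. The extension is still a sum of disjoint bumps, so it satisfies the Hölder bounds on $\mathbb R^d$. Therefore $\tilde c_{n,b}(x,y):=\frac12c_{n,b}(y-x)$ lies in the Hölder ball of $[0,1]^{2d}$, and
$$\langle\tilde c_{n,b}|\tilde\pi\rangle=\tfrac12\langle c_{n,b}|\pi\rangle .$$
The proof of (3) applies with $\Delta_n/2$ in place of $\Delta_n$. ∎

## 5 Sample Complexity in High Dimension

We now fix the Lipschitz class and let the dimension grow. Let
$$\tau_d(\varepsilon):=\min\Big\{T\ge1:\ \sup_{\mathbb A}\mathscr R_T(\mathbb A,\mathcal C^1)\le\varepsilon T\Big\}$$
be the first horizon at which average regret $\varepsilon$ is achievable on every action set.

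**Theorem 5.1.** *There is a universal $d_0$ such that, for all $d\ge d_0$ and $1/d\le\varepsilon\le1/200$,*
$$\exp\!\Big(\big(\tfrac1{100\varepsilon}\big)^{d/20}\Big)\le\tau_d(\varepsilon)\le\exp\!\Big(\big(\tfrac6\varepsilon\big)^{d}\Big).$$
*The lower bound holds even if $\mathbb A$ is required to be a polytope.*

In both cases of Proposition 2.1, a horizon $(d/\varepsilon)^{\mathcal O(d)}=\exp(\mathcal O(d\log d))$ suffices. Passing from any Hilbert ball of Lipschitz functions to the whole Lipschitz ball thus adds an exponential. The algorithm behind the upper bound of Theorem 5.1 works equally for any objective which is $1$-Lipschitz in the Wasserstein distance $W_1$, linear or not.

### 5.1 An expansion from an approximate idempotent

Here we can afford a weaker relation between $\eta$ and $N$, but we need $|\mathcal M|$ to be exponential in a power of $N$. We find a kernel $G$ such that $G-G^2$ has a sketch of small amplitude, and correct it with the standard power series for approximate idempotents. The sketch treats one coordinate at a time, an idea taken from the sum-check protocol of Lund et al. (1992).

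**Proposition 5.2.** *Let $m\ge2$ and let $p>4m^2$ be prime. There is a set $\mathcal M$ of size $p^{m^m}$ with a $(p^{4m},4m^2/p)$-expansion.*

*Proof.* Let $\mathcal M$ be the set of polynomials over $\mathbb F_p$ in $m$ variables, of degree less than $m$ in each variable. For $x$ uniform on $\mathbb F_p^m$, let
$$G(a,b)=\mathbb P\big(a(x)=b(x)\big).$$
The message $(x,a(x))$ gives $G$ a $(p^{m+1},1)$-sketch. We have $G(a,a)=1$. By the Schwartz–Zippel lemma, a non-zero polynomial of total degree at most $m^2$ vanishes on at most a fraction $m^2/p$ of the points. So $G(a,b)<1/4$ for $a\ne b$.

**Interpolating between $G^2$ and $G$.** For $0\le j\le m$, draw $x$ uniformly, set $y_i=x_i$ for $i\le j$, and draw the other $y_i$ independently and uniformly. Let
$$H_j(a,b)=\mathbb P\big(a(x)=b(x)\text{ and }a(y)=b(y)\big).$$
Then $H_0=G^2$ and $H_m=G$.

Fix $j\ge1$. The tuple $w=(x_i,y_i)_{i\ne j}$ has the same law in $H_{j-1}$ and in $H_j$. It determines two lines in direction $j$, one through $x$ and one through $y$. The sender draws $w$ and sends it, together with the restrictions of $a$ to these two lines. Each restriction is a univariate polynomial of degree less than $m$, so there are at most $p^{4m-2}$ messages.

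The receiver finds the sets $S,S'\subset\mathbb F_p$ on which the two restrictions agree with those of $b$, and outputs
$$\frac{|S\cap S'|}{p}-\frac{|S|\,|S'|}{p^2}.$$
The expected output is $H_j(a,b)-H_{j-1}(a,b)$. If $S$ or $S'$ is all of $\mathbb F_p$, the output is zero. Otherwise, both sets have fewer than $m$ elements, and both terms lie in $[0,m/p]$. So $H_j-H_{j-1}$ has a $(p^{4m-2},m/p)$-sketch.

Summing over $j$ with Lemma 3.2, the kernel $E:=G-G^2$ has a $(p^{4m},m^2/p)$-sketch.

**Correcting $G$.** For $g\in[0,1/2]$,
$$g=\frac{1-\sqrt{1-4(g-g^2)}}2=\sum_{r\ge1}\mathrm{Cat}_{r-1}\,(g-g^2)^r,$$
where the Catalan numbers satisfy $\mathrm{Cat}_{r-1}\le4^r$. This identity applies to every off-diagonal entry of $G$. On the diagonal, $G=1$ and $E=0$. Hence
$$I=G-\sum_{r\ge1}\mathrm{Cat}_{r-1}E^r .$$
By Lemma 3.2, the $r$-th term of the sum has a $(p^{4mr},(4m^2/p)^r)$-sketch. ∎

### 5.2 Proof of Theorem 5.1

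**Lower bound.** Set
$$B=\Big\lfloor\frac1{65\varepsilon}\Big\rfloor,\qquad m=\Big\lfloor\frac{d\log B}{16\log d}\Big\rfloor .$$
Then $3\le B\le d$, $B\ge1/(100\varepsilon)$ and $m\le d$. For $d\ge d_0$, we have
$$m\ge\frac{d\log B}{17\log d}\ge d^{0.9},\qquad\text{and so}\qquad m^m\ge B^{d/20}.$$

Choose a prime $p\in[16m^2B,32m^2B]$ and apply Proposition 5.2. Since $p\le32d^3\le d^4$,
$$N=p^{4m}\le d^{16m}\le B^d .$$
For $s=1$ we have $\Lambda=4B$, so $\eta\Lambda=16m^2B/p\le1$. Thus (2) holds. Lemma 3.4, with $Q=\mathcal X$, gives (1) with $\Delta=1/(32B)$.

Let $\mathbb A$ be the convex hull of the $\pi_a$. By Lemma 3.5,
$$\mathscr R_T(\mathbb A,\mathcal C^1)\ge\frac{T}{64B}>\varepsilon T\qquad\text{for all }T\le p^{m^m}/4 .$$
It remains to note that $p^{m^m}/4\ge\exp(m^m)\ge\exp\big((100\varepsilon)^{-d/20}\big)$.

**Upper bound.** Apply Proposition 2.2, with $n\le(5/\varepsilon)^d$ and $1/\varepsilon\le d$. For a universal $C$ and $d\ge d_0$, it gives
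$$\log\tau_d(\varepsilon)\le(5/\varepsilon)^d\log(9d)+\log(Cd^2)\le(6/\varepsilon)^d .\qquad∎$$

## 6 Conclusion

Linearity of the objective, smoothness of the cost and convexity of the action set do not together yield a polynomial regret rate, even when entropic regularisation converges quickly. The Kantorovich problem has a further property, used in Proposition 2.1(a): a plan can be replaced, cell by cell, by a product measure and remain feasible. This lets the agent erase the fine scales which our instances exploit.

Two questions remain open. First, polynomial rates hold on every action set when $s>d/2$ and fail when $s<d/4$, and we do not settle the range in between. The constant $1/4$ is the ratio of the size of our induced matchings to the number of vertices. Any larger ratio permits only boundedly many matchings (Fox et al., 2017, Theorem 1.2), so changing the graph will not improve it.

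Second, the exact rate in fixed dimension is not determined. For Lipschitz costs and $d\ge5$, the worst-case average regret lies between $T^{-C/\log\log T}$ and a negative power of $\log T$.

## Appendix A. Reference Upper Bounds

We use two published guarantees. Both assume $1$-sub-Gaussian noise and mean costs in $[-1,1]$, and $C$ denotes universal constants.

**OFUL** (Abbasi-Yadkori, 2012, Theorem 4.1, with confidence parameter $1/T$). Suppose that the mean cost is $\langle\theta,\psi(\pi)\rangle$ in a separable Hilbert space, with $\|\psi(\pi)\|\le1$ and $\|\theta\|\le S$. Let $\lambda\ge1$. Let $\gamma\ge\log(eT)$ be an upper bound on
$$\log\det\Big(\mathrm{Id}+\lambda^{-1}\sum_{t\le T}\psi(\pi_t)\otimes\psi(\pi_t)\Big)$$
along every trajectory. Then the expected regret is at most $C\sqrt{T\gamma}\,(\sqrt\gamma+S\sqrt\lambda)$.

**MOSS** (see Lattimore and Szepesvári, 2020, Theorem 9.1). With $K\le T$ arms, the expected regret is at most $C\sqrt{KT}$.

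### A.1 Proof of Proposition 2.1

Partition $\mathcal X$ into $n=B^d$ cells of side $1/B$, and set $\gamma=2n\log(eT)$. We show in both cases that
$$\mathscr R_T(\mathbb A,\Theta)\le C\log(eT)\big(n\sqrt T+TB^{-s}\big). \tag{9}$$
The choice $B=\lfloor T^{1/(2d+2s)}\rfloor$ then gives the stated rate.

*Case (a).* The cells are products $X_i\times Y_j$. Let $\mu_i$ and $\nu_j$ be the conditional laws of $\mu$ on $X_i$ and of $\nu$ on $Y_j$, omitting null cells. Restrict play to the plans
$$\pi_w=\sum_{i,j}w_{ij}\,\mu_i\otimes\nu_j ,$$
where $w\ge0$ has row sums $\mu(X_i)$ and column sums $\nu(Y_j)$.

Every coupling has the same cell masses as some $\pi_w$, so the restriction costs at most $B^{-s}$ per round. The restricted problem is exactly linear in $w$, with $\|w\|_2\le1$ and $S=\sqrt n$. For $\lambda=1$, the log-determinant is at most $n\log(1+T)\le\gamma$. OFUL gives (9).

*Case (b).* Since the unit ball lies in $\mathcal C^s$, evaluation at $x$ is represented by a vector $k_x$ with
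$$\|k_x\|\le1,\qquad\|k_x-k_y\|\le\|x-y\|_\infty^s .$$
These vectors span a dense subspace, so the space is separable. Take $\psi(\pi)=\int k_x\,\mathrm d\pi(x)$ and $S=1$.

Each $\psi(\pi)$ lies within $B^{-s}$ of the span $U$ of the vectors $k_x$ at the $n$ cell centres. By Fischer's inequality, the log-determinant is at most the sum of those of its diagonal blocks on $U$ and $U^\perp$. Using $\log\det(\mathrm{Id}+A)\le\operatorname{tr}A$ on the second block, it is at most
$$n\log(1+T)+TB^{-2s}/\lambda .$$
For $\lambda=1+TB^{-2s}/n$, this is at most $\gamma$, and OFUL gives (9).

*The case $s>d/2$.* Choose $s'\in(d/2,s)$. The set $\mathcal C^s$ is bounded in the Sobolev space $H^{s'}(\mathcal X)$. By the Sobolev embedding, after rescaling the norm, the unit ball of this space lies in $\mathcal C^{s''}$ for some $s''\in(0,1)$. Divide the observations by a large constant and apply case (b). ∎

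### A.2 Proof of Proposition 2.2

Partition $\mathcal X$ into $n$ cells of side at most $(\varepsilon/4)^{1/s}$. Each $c\in\mathcal C^s$ is within $\varepsilon/8$ of a function which is constant on cells and bounded by $1$. So if the vectors of cell masses of two measures are within $\varepsilon/4$ in $\ell_1$, their costs differ by at most $\varepsilon/2$.

Take a maximal subset of $\mathbb A$ whose vectors of cell masses are $\varepsilon/4$-separated in $\ell_1$. By a volume comparison, it has $K\le(1+8/\varepsilon)^n\le(9/\varepsilon)^n$ elements. MOSS on this subset has regret at most $\varepsilon T/2+C\sqrt{KT}$ against $\mathbb A$, which gives the claim. ∎

## Appendix B. Proof of Lemma 3.5

Fix an algorithm and let $M=|\mathcal M|$. Write $\mathbb P_b$ for the law of the trajectory under the cost $c_b$, and $\mathbb P_0$ for its law under the zero cost. Let $W_b=\sum_{t\le T}w_b(\pi_t)\in[0,T]$. The regret under $c_b$ is $\Delta(T-\mathbb E_bW_b)$.

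By the chain rule for relative entropy,
$$\mathscr H(\mathbb P_0|\mathbb P_b)=\frac{\Delta^2}2\,\mathbb E_0\sum_{t\le T}w_b(\pi_t)^2\le\frac12\mathbb E_0W_b .$$
Pinsker's inequality then gives
$$\mathbb E_bW_b\le\mathbb E_0W_b+\frac T2\sqrt{\mathbb E_0W_b}.$$
We have $\sum_bW_b\le T$ and $M\ge4T$. Averaging over $b$ and using Jensen's inequality,
$$\frac1M\sum_b\mathbb E_bW_b\le\frac TM+\frac T2\sqrt{\frac TM}\le\frac T2 .$$
So the regret is at least $\Delta T/2$ for some $b$. ∎
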